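# Entropy determines the *a priori* probability of the Boolean functions produced by a neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

Random neural networks favour simple functions. They also favour functions with low entropy, which give most inputs the same label. We prove that, to leading order, these are the same bias. Consider a Gaussian perceptron, or a Gaussian ReLU network of any fixed depth and sufficiently large polynomial width, with $n$ Boolean inputs and $W$ parameters. If it produces a function $f$ whose smaller class has $t$ inputs, then the prior probability and Kolmogorov complexity of $f$ satisfy
$$P(f)=(1+t)^{-W}2^{o(nW)},\qquad K(f)=W\log_2(1+t)+o(nW).$$
The exceptions have total probability $e^{-\omega(n)}$, far less than that of any one entropy class. The law therefore holds within every class, and a network conditioned to be simple has low entropy. For the perceptron without a bias term, the $r$ most probable functions carry total probability $2^{-n+o(n)}r^{1/n}$. This is a cumulative rank law with exponent $1-1/n$.

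## 1 Introduction

A network that can fit its training data in many ways needs an inductive bias to choose between them. Part of that bias is present before training, in the probability $P(f)$ that random parameters produce a function $f$. Dingle et al. (2018) and Valle-Pérez et al. (2019) argued that $P(f)$ is exponentially small in the complexity of $f$. This upper bound does not say which simple functions receive the probability.

Mingard et al. (2019) identified a concrete mechanism. For a perceptron on $\{0,1\}^n$ without a bias term, they proved that the number $t$ of positive inputs is uniformly distributed. Classes with extreme $t$ should contain fewer functions, so each of their members should be more probable. They left the strength of this *entropy bias* open. They suggested that it is much stronger with hidden layers, and that it might account for the shape of the rank–probability plot. They also observed a further bias towards simplicity within each class.

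Other work has studied the sensitivity of random networks (De Palma et al., 2019), their class imbalance (Francazi et al., 2024), and their empirical distribution of complexities (Mingard et al., 2025a). Closest to our question, Mingard et al. (2025b) bound $P(f)$ for several families of functions, including those with $t=O(n)$, in a discrete depth-two model. Schaub et al. (2020) compute or estimate entropies of the Gaussian perceptron's prior for $n\le10$. There are also counts of the functions that threshold networks can express (Zuev, 1989; Baldi and Vershynin, 2019), but these do not give probabilities.

Here we determine the strength of the entropy bias for Gaussian networks of finite width. The main difficulty is that low-entropy classes can be exponentially rare, so statements about a typical initialisation say nothing about them. We need estimates whose failure probability is smaller than every exponential.

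## 2 Summary of key results

1. In Section 4 we show that entropy and parameter count determine $\log P(f)$ and $K(f)$ up to $o(nW)$, outside a set of probability $e^{-\omega(n)}$.
2. In Section 5.1 we deduce that the prior is nearly uniform, on this logarithmic scale, within every entropy class. Conversely, conditioning on low complexity forces low entropy.
3. In Section 5.2 we show that the distribution of entropy determines the cumulative rank plot.
4. In Section 5.3 we find the class sizes and the rank exponent of the perceptron without a bias term. The exponent is the same for Gaussian and uniform weights.

## 3 Definitions, terminology, and notation

Logarithms are to base 2, and $|\cdot|$ is the Euclidean norm of a vector.

**Definition 3.1 (Networks).** Fix $L\ge0$, $A\ge20$ and $\sigma_w,\sigma_b>0$. Let $n_0=n$, and let the $L$ hidden layers have widths $n^{20}\le n_l\le n^A$. For $x\in\{0,1\}^n$, put $a^0(x)=x$ and
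$$u^l(x)=\big(\sigma_w a^l(x)/\sqrt{n_l},\ \sigma_b\big)\in\mathbb R^{n_l+1}.$$
A neuron $j$ in hidden layer $l$ has parameters $\theta_j$, preactivation $z_j(x)=\langle\theta_j,u^{l-1}(x)\rangle$ and activation $a_j=\max(z_j,0)$. These activations form $a^l$. The output is $g_\theta(x)=\langle\theta_o,u^L(x)\rangle$, and $f_\theta=\mathbf 1(g_\theta>0)$. The full parameter vector $\theta\in\mathbb R^W$ is standard Gaussian, and $P(f)=\Pr(f_\theta=f)$.

The case $L=0$ is the perceptron, with $W=n+1$.

**Definition 3.2 (Class size and complexity).** Let $T(f)=|f^{-1}(1)|$ and
$$T_*(f)=1+\min\big(T(f),\,2^n-T(f)\big).$$
Let $K(f)$ be the prefix Kolmogorov complexity of the truth table of $f$.

The entropy $H(f)$ is the binary entropy of $T(f)/2^n$. It determines $T_*$, and $\log T_*=\log(1+2^nH)+O(\log n)$.

**Definition 3.3 (Negligible).** A probability is *negligible* if, for every $M$, it is at most $e^{-Mn}$ for all large $n$.

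## 4 Entropy determines probability and complexity

**Theorem 4.1.** *For every $\varepsilon>0$, outside an event of negligible probability, $f=f_\theta$ satisfies*
$$\Big|\log\frac1{P(f)}-W\log T_*(f)\Big|\le\varepsilon nW
\quad\text{and}\quad
\big|K(f)-W\log T_*(f)\big|\le\varepsilon nW.$$

*Proof sketch.* Near the decision boundary, the outputs $g(x)$ are spaced about $1/T_*$ apart. Rounding every parameter to this precision changes only a bounded number of labels, which bounds $K(f)$.

For the other direction, we find many inputs that lie very close to both the decision boundary and the kink of a given neuron. Comparing the two sides of the kink isolates that neuron's parameters. The labels then fix almost all $W$ directions to precision about $1/T_*$, which bounds $P(f)$. The full proof is in Appendices A–E. ∎

Some exceptions are unavoidable. The balanced function $f(x)=x_1$ can be realised with bounded parameters and margin $n^{-O(1)}$, so $P(f)\ge n^{-O(W)}$. Thus the bias within classes seen by Mingard et al. (2019) is real, and for the perceptron the exceptional probability is at least $e^{-O(n\log n)}$. The theorem says that all such outliers together carry almost none of the probability of their class.

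## 5 Consequences for the parameter-function map

### 5.1 Bias within and between classes

**Corollary 5.1.** *Fix $\varepsilon>0$.*

1. *Uniformly over $0\le t\le2^n$, Theorem 4.1 remains true conditional on $T=t$.*
2. *Uniformly over $k\ge n$, conditional on $K(f)\le k$, we have $T_*(f)\le2^{k/W+\varepsilon n}$ except with negligible probability.*

*Proof.* Omit the output bias. By Lemma A.1(ii) and union bounds, with probability at least $1/2$ the outputs have size $O(\sqrt n)$ and differ pairwise by at least $5^{-n}$. Each value of $T$ is then produced by an interval of output biases of probability $e^{-O(n)}$. Hence $P(T=t)\ge e^{-O(n)}$ for every $t$.

The event $K(f)\le k$ contains $T=0$ for large $n$. Both conditionings therefore preserve negligibility, and Theorem 4.1 applies. ∎

For example, a typical function with $T=2^{n/2}$ is $2^{(1/2+o(1))nW}$ times as probable as a typical balanced function. Depth and width enter this comparison only through $W$.

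### 5.2 The rank plot

Let $S(r)$ be the total probability of the $r$ most probable functions.

**Corollary 5.2.** *For fixed $\varepsilon>0$, uniformly in $r\ge1$ and up to negligible additive errors,*
$$P\big(T_*\le r^{1/W}2^{-2\varepsilon n}\big)\le S(r)\le P\big(T_*\le r^{1/W}2^{2\varepsilon n}\big).$$

*Proof.* Discard the exceptions to Theorem 4.1. Each remaining function in the left-hand event has probability at least $1/r$, so there are at most $r$ of them. Each remaining function outside the right-hand event has probability at most $2^{-\varepsilon nW}/r$. Any $r$ of these have negligible total probability, since $W\ge n$. ∎

### 5.3 The perceptron without a bias term

Let $P_0$ be the law of $\mathbf 1(\langle w,x\rangle>0)$. Assume that $w$ has a density that is invariant under sign changes of its coordinates and is at most $e^{O(n)}$ times the standard Gaussian density. This includes Gaussian weights and weights uniform on $[-1,1]^n$. Theorem 4.1 of Mingard et al. (2019) states that
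$$P_0(T=t)=2^{-n}\qquad(0\le t<2^n).\tag{1}$$
Let $\mathbb F_t$ be the set of functions with $T=t$ that this perceptron can express.

**Theorem 5.3.** *Theorem 4.1 holds for $P_0$, with $W=n$. Moreover, uniformly over $0\le t<2^n$ and $1\le r\le2^{n^2}$,*
$$\log|\mathbb F_t|=n\log\big(1+\min(t,2^n-t)\big)+o(n^2),\qquad S(r)=2^{-n+o(n)}r^{1/n}.$$

*Proof.* Let $P$ be the prior of Definition 3.1 with $L=0$, and first take $w$ Gaussian. With probability at least $1-e^{-Mn}$, every $x\neq0$ has $\sigma_w|\langle w,x\rangle|/\sqrt n\ge e^{-(M+1)n}$. A negative bias of smaller magnitude then leaves the function unchanged. So every set $\mathcal A$ of functions satisfies
$$P_0(\mathcal A)\le e^{-Mn}+Ce^{(M+1)n}P(\mathcal A).$$
Thus $P$-negligible sets are $P_0$-negligible. The density bound extends this to the other weight distributions.

The set $\{P_0\le2^{-\varepsilon n^2}P\}$ is $P_0$-negligible. The set $\{P\le2^{-\varepsilon n^2}P_0\}$ is $P$-negligible, hence also $P_0$-negligible. This transfers Theorem 4.1, and with it Corollary 5.2.

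By (1), almost all the mass $2^{-n}$ of $\mathbb F_t$ lies on functions of probability at most $T_*^{-n}2^{\varepsilon n^2}$. This gives the lower bound on $|\mathbb F_t|$. A threshold function is determined by the size and vector sum of either of its classes (Chow, 1961), so $|\mathbb F_t|\le T_*^n$.

The formula for $S(r)$ follows from Corollary 5.2, equation (1) and $S(1)\ge2^{-n}$. ∎

The formula for $S(r)$ is the cumulative form of a power law with exponent $1-1/n$. At $n=7$ this is about $0.86$. Mingard et al. (2019) fitted $0.81$ without a bias term and $0.85$ with one, although our asymptotic theorem gives no guarantee at that size.

## 6 Discussion and future work

On the scale of $nW$ bits, almost all of a random network's preference for simple functions comes from class imbalance. A function with a smaller minority class has fewer inputs near its decision boundary, and so constrains each parameter less tightly.

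The error $o(nW)$ does not distinguish between classes with $T_*=2^{o(n)}$, and we prove the rank law only in cumulative form. We have not optimised the lower bound $n^{20}$ on the width. Some upper bound on the width is needed, since $K(f)$ cannot greatly exceed $2^n$.

Our conclusions survive conditioning on any event of probability $e^{-O(n)}$. A large training set can be much less likely than this and may select exactly the exceptional functions. Describing those functions is a natural next problem.

## Appendix A: Basic estimates

Fix $\varepsilon\in(0,1/10)$ and $M\ge1$. It suffices to prove Theorem 4.1 with error $34\varepsilon nW$ and failure probability $O(e^{-Mn})$.

Constants $c,C>0$ may depend on $\varepsilon,M,L,A,\sigma_w,\sigma_b$ and may change between occurrences. We write $\mathrm{poly}$ for a bound $n^{O(1)}$ and $d$ for Hamming distance. Put
$$\eta=e^{-\sqrt n}.$$
This is smaller than every inverse polynomial, while $1/\eta=e^{o(n)}$.

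We freely take unions of $e^{O(n)}$ uniformly negligible events. When we condition on some parameters, we assume that the properties already proved for those parameters hold.

We use the following standard facts; see Boucheron et al. (2013) for the first four.

- A $\lambda$-Lipschitz function of a standard Gaussian vector deviates by $v$ from its mean, or from its median, with probability at most $2e^{-v^2/2\lambda^2}$.
- (Sudakov) If $N$ centred jointly Gaussian variables have pairwise $L^2$ distances at least $a$, their expected maximum is at least $ca\sqrt{\log N}$.
- (Bernstein) An average of $N$ i.i.d. variables of bounded subexponential norm deviates from its mean by $v\le1$ with probability at most $2e^{-cNv^2}$.
- (Bounded differences) A function of $N$ independent variables that changes by at most 1 with each variable deviates from its mean by $v$ with probability at most $2e^{-2v^2/N}$.
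- (Erdős, 1945) A linear form with nonzero coefficients in $N$ fair bits takes any given value with probability at most $C/\sqrt N$.

To *silence* a neuron is to set its activation to zero. When a hidden neuron $j$ is understood, tildes refer to the network with $j$ silenced. Let $\dot u^k(x)$ be the derivative of $u^k(x)$ with respect to $a_j$ at $a_j=0$, and put
$$\Delta_j(x)=\langle\theta_o,\dot u^L(x)\rangle.$$

For $|\theta|\le\mathrm{poly}$, all preactivations are poly-Lipschitz in $\theta$ and in any one activation. With the activation pattern frozen, they are polynomials whose first two derivatives are at most poly.

**Lemma A.1.** *With probability $1-O(e^{-Mn})$, the following hold for all inputs $x,x'$.*

(i) $|\theta|^2\le CW$.

(ii) *For every $l$, $|u^l(x)|\le C$ and*
$$c\sqrt{d(x,x')/n}\le|u^l(x)-u^l(x')|\le C\sqrt{d(x,x')/n}.$$
*The same holds with any one neuron silenced.*

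(iii) $|g(x)-g(x')|\le C\sqrt{d(x,x')}$.

(iv) *Partition each hidden layer in advance into groups of between $n^2$ and $2n^2$ neurons. Silencing any one group changes $g(x)$ by at most 1.*

(v) *For $j$ in layer $l$ and $k\ge l$, $|\dot u^k(x)|\ge c/\sqrt{n_l}$.*

*Proof.* Part (i) is a Gaussian tail bound.

For centred jointly Gaussian $z,z'$, symmetry gives
$$\tfrac14\mathbb E(z-z')^2\le\mathbb E(z_+-z'_+)^2\le\mathbb E(z-z')^2.$$
By Bernstein's inequality, layer $l$ therefore changes a given distance by at most a constant factor, except with probability $2e^{-cn_l}$. The same argument bounds norms. Induction and a union bound give (ii), and a Gaussian tail bound in $\theta_o$ gives (iii).

The squared activations of a group sum to at most $Cn^2$, except with negligible probability. Silencing the group moves $u^l$, and hence $u^L$, by at most $Cn/\sqrt{n_l}\le Cn^{-9}$. A tail bound in $\theta_o$ gives (iv).

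Part (v) follows by the same induction, using $\mathbb E[z'^2\mathbf 1(z>0)]=\frac12\mathbb Ez'^2$. ∎

Write $h_p=\mathrm{He}_p/\sqrt{p!}$ for the normalised Hermite polynomials. Using high Hermite degrees to separate random features, as we do here and in Appendix C, is a familiar technique; see Ghorbani et al. (2021).

**Lemma A.2.** *With probability $1-O(e^{-Mn})$, the following hold for every set of at most $n$ distinct inputs $x_i$.*

1. *For $l\ge1$, the vectors $u^l(x_i)$ have least singular value at least $n^{-2}$. This also holds with any one neuron silenced.*
2. *For $j$ below layer $L$, the vectors $\tilde u^L(x_i),\dot u^L(x_i)$ together have least singular value at least $1/\mathrm{poly}$.*

*Proof.* Condition on the preceding layer, and let $e_i$ be its normalised feature vectors. Before normalisation these share the last coordinate $\sigma_b$, so Lemma A.1(ii) gives $|\langle e_i,e_k\rangle|\le1-c/n$ for $i\ne k$. For unit vectors $e_i'\perp e_i$, consider the following functions of a standard Gaussian $\zeta$:
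$$F_i=\langle\zeta,e_i\rangle_+,\qquad F_i'=\mathbf 1(\langle\zeta,e_i\rangle>0)\langle\zeta,e_i'\rangle.$$

For even $p$, their degree-$p$ Hermite components are multiples of $h_p(\langle\zeta,e_i\rangle)$ and $h_{p-1}(\langle\zeta,e_i\rangle)\langle\zeta,e_i'\rangle$. Both squared coefficients are at least $\mathrm{He}_{p-2}(0)^2/(2\pi p!)\ge cp^{-5/2}$. The two polynomials are orthonormal for the same $i$. For different indices, their inner products have size at most $p(1-c/n)^{p-2}$.

Taking $p=2\lceil n^{1.1}\rceil$ shows that the Gram matrix of the $F_i,F_i'$ is at least $n^{-3}I$. By Bernstein's inequality, the empirical Gram entries over the neurons of the layer are within $n^{-5}$ of their means, simultaneously for all pairs of inputs. The resulting operator norm error is at most $2n^{-4}$. This proves the first claim.

For the second, $\dot u^{L-1}(x_i)$ has last coordinate zero. Its component orthogonal to $e_i$ therefore has length at least $c|\dot u^{L-1}(x_i)|\ge1/\mathrm{poly}$. Take $e_i'$ along this component. The two vectors attached to $x_i$ are then obtained from the samples of $F_i,F_i'$ by a triangular $2\times2$ matrix whose inverse has norm at most poly. ∎

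We need two consequences for each fixed $q$ and every $l\ge0$:

**(G)** Any $q$ linearly independent vectors $u^l(x)$ have least singular value at least $n^{-2}$. The span of any $q$ feature vectors contains $u^l(x)$ for at most $2^q$ inputs.

For $l\ge1$ these follow from Lemma A.2. For $l=0$, the first follows by choosing a nonsingular minor of the $0/1$ vectors $(x,1)$. The second holds because a vector in the span is determined by at most $q$ coordinates (Odlyzko, 1988).

## Appendix B: Many inputs lie well inside each class

Write $X_{(k)}$ for the $k$-th largest value of a function $X$ on the cube.

**Lemma B.1.** *There is $\gamma>0$ such that, with probability $1-O(e^{-Mn})$,*
$$g_{(k')}-g_{(k)}\ge\gamma\sqrt n\qquad\text{whenever }1\le k'\le2^{-\varepsilon n}k\text{ and }k\le2^n.$$
*The same holds for $-g$.*

*Proof.* Condition on the hidden layers and let $G(x)=\langle\zeta,u^L(x)\rangle$, with $\zeta$ standard Gaussian.

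*Step 1.* In any fixed set of $k\ge2^{\varepsilon n}$ inputs, with probability $1-o(1)$, at least a fraction $2^{-\varepsilon n}$ have $G\ge c\sqrt n$.

To see this, sample $\lceil2^{\varepsilon n/4}\rceil$ of the inputs. Choose $b>0$ so that Hamming balls of radius $bn$ have at most $2^{\varepsilon n/4}$ points. With probability $1-o(1)$ the samples are pairwise at least $bn$ apart. Sudakov's inequality and concentration then give a sample with $G\ge c\sqrt n$, with probability $1-o(1)$. If the fraction of such inputs were below $2^{-\varepsilon n}$, the sample would miss them with probability $1-o(1)$.

*Step 2.* For any fixed function $m$ and any $s>0$, the function $X=m+sG$ satisfies $X_{(k')}-X_{(k)}\ge\gamma_0s\sqrt n$ except with probability $e^{-cn}$. The constants do not depend on $m$ or $s$.

Write $G=\sqrt{1-a^2}\,G'+aG''$ with independent copies $G',G''$. Apply Step 1 to $G''$ on the top $k$ inputs of $m+s\sqrt{1-a^2}\,G'$. Using also $\max|G'|\le C\sqrt n$, we obtain with probability $1-o(1)$
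$$(m+sG)_{(k')}\ge(m+sG')_{(k)}+(ca-Ca^2)s\sqrt n.$$
Choose a small constant $a$. Order statistics of $m+sG$ are $Cs$-Lipschitz in $\zeta$, and $G,G'$ have the same law. The medians of $X_{(k')}$ and $X_{(k)}$ therefore differ by at least $cs\sqrt n$. Concentration proves the claim.

*Step 3.* Write $\theta_o=\sum_{i=1}^Ns_i\zeta_i$, with independent standard Gaussians $\zeta_i$, $s_{i+1}=\beta s_i$ and $\sum s_i^2=1$. Apply Step 2 to each successive partial sum. Except with probability $e^{-cNn}$, some stage $i$ has spacing at least $\gamma_0s_i\sqrt n$.

Except with probability $O(e^{-Mn})$, all $|\langle\zeta_i,u^L(x)\rangle|$ are at most $C\sqrt n$. For $\beta\le1/2$, the later stages then reduce that spacing by at most $4C\beta s_i\sqrt n$. Choose $\beta$ small, and $N$ large enough for a union bound over $k,k'$. The lemma follows with $\gamma=\gamma_0s_N/2$. ∎

## Appendix C: Features of noisy inputs

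Let $\nu_y$ be the law obtained from $y\in\{0,1\}^n$ by replacing each bit, independently with probability $\alpha$, by a fair bit. By Lemma A.1(iii), we can fix $\alpha\in(0,1)$ so small that
$$\nu_y\{x:|g(x)-g(y)|\le\gamma\sqrt n/2\}=1-o(1)\quad\text{for all }y.\tag{2}$$
The atoms of $\nu_y$ are at most $e^{-\alpha n/2}$. Call a probability measure *smooth* if it is a mixture of the $\nu_y$.

If $|F(x)-F(x')|\le C\sqrt{d(x,x')/n}$, then
$$\nu_y\{|F-\mathbb E_{\nu_y}F|\ge v\}\le Ce^{-cnv^4}.\tag{3}$$
This follows by applying bounded differences to the Hamming distance from the sets where $F$ is above or below its median.

For the features $u$ of any layer, put
$$\bar u=\mathbb E_{\nu_y}u,\qquad w(x)=u(x)-\bar u,\qquad\tau^2=\mathbb E_{\nu_y}|w|^2.$$
Both $|\bar u|$ and $\tau$ lie in $[c,C]$. By (3), for every unit vector $e$,
$$\nu_y\big\{\big||w|-\tau\big|\ge v\big\}+\nu_y\{|\langle w,e\rangle|\ge v\}\le Ce^{-cnv^4}.\tag{4}$$

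**Lemma C.1.** *With probability $1-O(e^{-Mn})$, for all $l,y$ and every orthogonal projection $\Pi$ of rank at least $\varepsilon n_l$,*
$$\nu_y\{|\Pi u^l|\le c\}\le e^{-cn}.$$

*Proof.* It suffices to show that $\Sigma=\mathbb E_{\nu_y}a^l(a^l)^\top$ has at most $\varepsilon n_l/3$ eigenvalues below some positive constant. Interlacing then gives $\mathbb E_{\nu_y}|\Pi u^l|^2\ge c$ for every such $\Pi$, and (3) finishes the proof. For $l=0$, independence of the bits gives $\Sigma\succeq cI$.

For $l\ge1$, condition on $u=u^{l-1}$. For a neuron $j$ of layer $l$, put
$$m=\langle\theta_j,\bar u\rangle,\qquad\xi(x)=\langle\theta_j,w(x)/|w(x)|\rangle,\qquad\psi=h_p(\xi),$$
where $p>2A$ is fixed. Use any unit vector if $w(x)=0$. Let $U\subset L^2(\nu_y)$ be the span of the other activations in the layer. It is independent of $\theta_j$ and has dimension at most $n^A$.

The covariance kernel of $\psi$ is the $p$-th power of the correlation of $\xi$. By (4), its Hilbert–Schmidt norm is $O(n^{-p/4})$. Hence
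$$\mathbb E\|\Pi_U\psi\|^2\le Cn^{A/2-p/4}\to0.$$

Again by (4), $z_j-m-\tau\xi\to0$ in $L^2$. For all but $o(1)$ of the pairs $x,x'$, the correlations among $m,\xi(x),\xi(x')$ are $o(1)$. Expanding the second moment therefore shows that, up to an error tending to zero in probability, $\mathbb E_{\nu_y}\psi a_j$ equals
$$\mathbb E_{Z\sim N(0,1)}\big[h_p(Z)(m+\tau Z)_+\big]
=\frac{\tau\,\mathrm{He}_{p-2}(-m/\tau)\,e^{-m^2/2\tau^2}}{\sqrt{2\pi p!}}.$$
This has finitely many zeros, and $m/\tau$ is Gaussian with variance in $[c,C]$. Also
$$|\mathbb E_{\nu_y}\psi a_j|\le\|\psi\|\operatorname{dist}(a_j,U)+\|a_j\|\,\|\Pi_U\psi\|,$$
where $\|\psi\|$ and $\|a_j\|$ have bounded second moments. So there is a constant $\lambda>0$ such that $\operatorname{dist}(a_j,U)\ge\lambda$ with probability at least $1-\varepsilon/12$.

Restrict $\Sigma$ to the neurons with this property. The diagonal entries of an inverse Gram matrix are inverse squared distances, so the inverse of this submatrix has trace at most $n_l/\lambda^2$. At most $\varepsilon n_l/12$ eigenvalues of the submatrix are below $\varepsilon\lambda^2/12$.

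By interlacing, the number of eigenvalues of $\Sigma$ below this level has mean at most $\varepsilon n_l/6$, and changes by at most 1 when one $\theta_j$ changes. It exceeds $\varepsilon n_l/3$ with probability at most $2e^{-cn_l}$. Take a union bound over $y$. ∎

## Appendix D: Inputs in narrow windows

Fix a real, even Schwartz function $V$ whose Fourier transform equals 1 on $[-1,1]$. Write $V_\Lambda(z)=\Lambda V(\Lambda z)$.

The next lemma replaces an exponentially narrow window by a kernel of inverse polynomial width. Its moment expansion is in the spirit of Borgs et al. (2009).

**Lemma D.1.** *Fix features $u=u^l$ satisfying the conclusions of Appendix A, with $0\le l\le L$. Let*
$$z(x)=m(x)+s\langle\zeta,u(x)\rangle,$$
*where $m$ is fixed, $\zeta$ is standard Gaussian and $1/\mathrm{poly}\le s\le1$. Put $\Lambda=n^3/s$. Let $I\subset[-\rho,\rho]$ be an interval, let $\nu$ be smooth with atoms at most $e^{-cn}|I|$, and let $\phi$ be fixed with $|\phi(x)|\le\eta^{-2}\nu(x)$. Except with uniformly negligible probability,*
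$$\Big|\sum_x\phi(x)\Big(\frac{\mathbf 1(z(x)\in I)}{|I|}-V_\Lambda(z(x))\Big)\Big|\le\eta+C\rho\Lambda^2\sum_x|\phi(x)|.$$

*Proof.* Put $\chi=\mathbf 1_I/|I|$ and $\psi=\chi-\chi*V_\Lambda$. Since $\|\chi*V_\Lambda-V_\Lambda\|_\infty\le C\rho\Lambda^2$, it suffices to show that $Z=\sum_x\phi(x)\psi(z(x))$ has size at most $\eta$.

We have $\|\psi\|_1\le C$ and $\|\psi\|_\infty\le C/|I|\le C2^n$. Also $\hat\psi$ vanishes on $[-\Lambda,\Lambda]$. For fixed even $q$,
$$\mathbb EZ^q\le e^{o(n)}\,\mathbb E_{x_1,\dots,x_q\sim\nu}\Big|\mathbb E_\zeta\prod_i\psi(z(x_i))\Big|.$$

Suppose that some $u(x_i)$ is outside the span of the others. By (G), the conditional standard deviation of $z(x_i)$ given the others is at least $sn^{-2}$. Fourier inversion bounds the conditional expectation of $\psi(z(x_i))$ by $e^{-cn^2}$. These tuples make a negligible contribution.

Call the remaining tuples *tied*. For a tuple of rank $q-k$, integrate over a basis and bound the other factors by $\|\psi\|_\infty$. By (G), this gives at most $e^{o(n)}|I|^{-k}$. The probability of rank $q-k$ is at most $2^q(2^q\max\nu)^k$. Hence, for any fixed $k_0$,
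$$\mathbb EZ^q\le e^{-cn^2}+e^{o(n)}\Big(e^{-ck_0n}+2^{k_0n}\Pr(\text{tied and }k<k_0)\Big).\tag{5}$$

For $l\ge1$, every input in a tied tuple is repeated, by Lemma A.2. Thus $k\ge q/2$, and the last term vanishes once $q\ge2k_0$.

For $l=0$, a tied tuple satisfies a linear relation with all $q$ coefficients nonzero. Its space of relations is determined by which patterns in $\{0,1\}^q$ occur among its coordinates. There are at most $2^{2^q}$ such spaces, and we fix one full-support relation in each space that has one.

Condition on the centres of the noise measures. The $n$ coordinates are then independent. In each, condition further on which bits were replaced and apply Erdős's bound. The coordinate satisfies a given relation with probability at most $C/\sqrt q$, with $C$ independent of $q$. Therefore
$$\Pr(\text{tied})\le2^{2^q}(C/\sqrt q)^n.$$

Choosing first $k_0$ and then $q$ makes (5) smaller than any prescribed exponential. Markov's inequality costs only $\eta^{-q}=e^{o(n)}$. ∎

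Taking $s=1$, we may assume that for every $y$ and every hidden preactivation $z$, in the full network or with one neuron silenced,
$$\nu_y\{|z|\le\rho\}\le Cn^3\rho\qquad\text{for }\rho\in\{\eta,\sqrt\eta\}.\tag{6}$$

We also need a lower bound. Call $y$ *central* if both $\nu_y\{g\ge-1\}$ and $\nu_y\{g\le1\}$ are at least $\alpha/4$.

**Lemma D.2.** *There is a constant $B$ such that, with probability $1-O(e^{-Mn})$, every central $y$ has the following property. If $L=0$, then $\nu_y\{|g|\le\eta\}\ge c\eta$. If $L\ge1$, then all but a fraction $2\varepsilon$ of the neurons $j$ in each hidden layer satisfy*
$$\nu_y\{|z_j|\le\eta,\ |g|\le\eta,\ |\Delta_j|\ge n^{-B}\}\ge\eta^2n^{-3}.\tag{7}$$

*Proof for $L=0$.* Write $g=b+\sum_iv_ix_i$. By Lemma A.1(i), $\sum v_i^2\le C$. So $g$ has bounded variance under $\nu_y$, and bounded mean if $y$ is central. All but $o(n)$ indices belong to $\mathcal I=\{i:|v_i|\le(\log n)/\sqrt n\}$.

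For fixed $\xi\ge1$,
$$\Pr\big(|\sin(\xi v_i/2)|\le\kappa\min(\xi/\sqrt n,1)\big)\le C\kappa.$$
For a small constant $\kappa$, this occurs for more than $n/2$ indices with probability at most $e^{-(M+1)n}$. A union bound over a grid of spacing $1/n$ gives
$$\sum_{i\in\mathcal I}\sin^2(\xi v_i/2)\ge c\min(\xi^2,n)\qquad(1\le|\xi|\le\eta^{-2}).$$

Let $X$ be the centred version of $\sum_{i\in\mathcal I}v_ix_i$ under $\nu_y$. Its variance lies in $[c,C]$, and its summands are uniformly $o(1)$. Its characteristic function is therefore asymptotically Gaussian on bounded intervals. By the last display, it has size at most $e^{-c\min(\xi^2,n)}$ for $1\le|\xi|\le\eta^{-2}$.

Apply Fourier inversion to a smooth probability density supported on $[-\eta,\eta]$, obtained by rescaling a fixed one. Frequencies above $\eta^{-2}$ contribute $o(1)$. We obtain $\nu_y\{|X-a|\le\eta\}\ge c\eta$, uniformly for bounded $a$. The remainder $g-X$ is independent of $X$, and is bounded by a constant with probability at least $1/2$. This proves the claim.

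*Proof for $L\ge1$.* First, a central $y$ satisfies $\nu_y\{|g|\le D\}\ge c/n$ for a constant $D$. This is immediate if $\nu_y\{|g|\le1\}\ge\alpha/8$. Otherwise $\mathbf 1(g>1)$ has variance at least $c$. By the Efron–Stein inequality, mass at least $c/n$ has a neighbour across the level 1. Now use Lemma A.1(iii).

*Step 1: the window for $z_j$.* Fix $y$ and a group from Lemma A.1(iv). Condition on everything except the $\theta_j$ in that group. Let $E$ be the set of inputs where the output with the group silenced has size at most $D+1$. This set is now fixed, and we need only consider the case $\nu_y(E)\ge c/n$.

Let $\nu'$ be $\nu_y$ or $\nu_y(\cdot\mid E)$. Use the notation of Appendix C for the preceding layer, and condition on $m=\langle\theta_j,\bar u\rangle$. Fix a small $v>0$. By (4), outside a set of pairs of exponentially small $\nu'\otimes\nu'$ measure, $(z_j(x),z_j(x'))$ has means $m(1+O(v))$ and covariance $\tau^2I+O(v)$.

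The exceptional pairs contribute $o(1)$ even after division by $\eta^2$. Computing two moments and letting $v\to0$ gives
$$\frac{\nu'\{|z_j|\le\eta\}}{2\eta}-\frac{e^{-m^2/2\tau^2}}{\sqrt{2\pi}\,\tau}\longrightarrow0\quad\text{in probability}.$$

With probability at least $1-\varepsilon/2$, the first term lies in $[c,C]$ for both choices of $\nu'$. These events are independent across the group. They therefore hold for all but a fraction $\varepsilon$ of it, except with probability $2e^{-cn^2}$. For these neurons, $\mu=\nu_y(\cdot\mid|z_j|\le\eta)$ satisfies
$$\nu_y\{|z_j|\le\eta\}\ge c\eta,\qquad\mu\{|g|\le D+2\}\ge c/n.\tag{8}$$

*Step 2: the window for $g$.* Now condition only on the hidden layers. Consider any $y,j$ satisfying the first inequality in (8), so that $\mu\le C\nu_y/\eta$ is fixed.

Let $\Pi$ project onto eigenvectors for the smallest $\lceil n_L/2\rceil$ eigenvalues of $\mathbb E_\mu u^L(u^L)^\top$. These eigenvalues are at most $C/n_L$. Condition also on $(I-\Pi)\theta_o$. By Lemma C.1, $g(x)$ has conditional standard deviation in $[c,C]$ outside a set of exponentially small $\mu$ measure.

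If $F$ is $Cn^6$-Lipschitz, then $\mathbb E_\mu F(g)$ is $Cn^6/\sqrt{n_L}\le Cn^{-4}$-Lipschitz in $\Pi\theta_o$. It is thus within $n^{-3}$ of its conditional mean, except with negligible probability. Apply this to $V_{n^3}$, and to a trapezoid equal to 1 on $[-D-2,D+2]$ and supported on $[-D-3,D+3]$.

Suppose the second inequality in (8) holds. The trapezoid shows that the conditional probabilities $p(x)=\Pr(|g(x)|\le D+3)$ have $\mu$-mean at least $c/n$. For a Gaussian with standard deviation in $[c,C]$, the density at zero is at least $c\,p(x)^{3/2}$. The conditional mean of $V_{n^3}(g(x))$ equals this density up to a negligible error.

Jensen's inequality and concentration now give $\mathbb E_\mu V_{n^3}(g)\ge cn^{-3/2}$. Lemma D.1, applied given the hidden layers with $s=1$, yields
$$\nu_y\{|z_j|\le\eta,\ |g|\le\eta\}\ge c\eta^2n^{-3/2}.\tag{9}$$

*Step 3: the size of $\Delta_j$.* In layer $L$ we have $\Delta_j=\sigma_w\theta_{o,j}/\sqrt{n_L}$. Except with negligible probability, $|\theta_{o,j}|\ge1/n$ for all but a fraction $\varepsilon$ of these neurons.

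For $j$ in a lower layer, $|z_j|\le\eta$ implies $|g-\tilde g|\le\mathrm{poly}\cdot\eta$. Condition on the hidden layers and put
$$Z=\nu_y\{|z_j|\le\eta,\ |\tilde g|\le\mathrm{poly}\cdot\eta,\ |\Delta_j|<n^{-B}\}.$$
By Lemma A.2, $(\tilde g(x),\Delta_j(x))$ has density at most poly given its values at fewer than $n$ other inputs. Expand $Z^n$ and sum over one input at a time, separating repeated inputs from new ones. Using (6),
$$\mathbb EZ^n\le\big(\mathrm{poly}\cdot\eta^2n^{-B}+ne^{-\alpha n/2}\big)^n\le(\eta^2n^{-4})^n$$
for large $B$. So $Z\le\eta^2n^{-3}$ except with probability $n^{-n}$. Subtracting from (9) proves (7). ∎

## Appendix E: Proof of Theorem 4.1

**Proof strategy.** We select inputs using a slightly perturbed copy of the network. This leaves independent randomness to which Lemma D.1 applies.

Write $\theta=\theta'+s\zeta$, where $\theta'\sim N(0,(1-s^2)I)$ and $\zeta\sim N(0,I)$ are independent. Choose $s=1/\mathrm{poly}$ so small that $g'=g_{\theta'}$ satisfies $\max|g-g'|\le1$ with probability $1-O(e^{-Mn})$.

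### E.1 A short description of the function

**Lemma E.1.** *With probability $1-O(e^{-Mn})$, $K(f_\theta)\le W\log T_*+3\varepsilon nW$.*

*Proof.* Let $E=\{x:|g'(x)|\le2\}$. Apply Lemma B.1 with $k'=T_*$ to whichever of $g,-g$ has fewer positive values. This gives $|E|\le2^{\varepsilon n+1}T_*$, a bound that is trivial if $2^{\varepsilon n}T_*>2^n$. Inputs outside $E$ have $|g|>1$.

Put $\delta'=2^{-\varepsilon n}/(1+|E|)$, and condition on $\theta'$ and the hidden layers. Consider $q$-tuples in $E$ that have linearly independent features and satisfy $|g|\le\delta'$ throughout. By (G), their expected number is at most $(\mathrm{poly}\cdot2^{-\varepsilon n})^q$. For a large constant $q$, there are none except with probability $e^{-Mn}$. By (G) again, at most $2^q$ inputs then have $|g|\le\delta'$.

Describe $f_\theta$ by giving the architecture, the values of $\theta,\sigma_w,\sigma_b$ to precision $\delta'/\mathrm{poly}$, and these exceptional inputs with their labels. This takes $W\log(\mathrm{poly}/\delta')+O(n)$ bits. ∎

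### E.2 The labels constrain almost every direction

Using kinks to isolate neurons is an idea from network reconstruction (Rolnick and Kording, 2020; Carlini et al., 2020). Those works use real outputs at freely chosen real inputs. Here only labels on the cube are available, so we compare averages over windows.

**Lemma E.2.** *With probability $1-O(e^{-Mn})$, if $T_*\ge2^{5\varepsilon n}$, there is a subspace $\mathcal N\subset\mathbb R^W$ of dimension at most $6\varepsilon W$ such that*
$$|v|\le\eta^2,\ f_{\theta+v}=f_\theta\quad\Longrightarrow\quad
\operatorname{dist}(v,\mathcal N)\le\frac1{20}\Big(|v|+\frac{2^{4\varepsilon n}}{T_*}\Big).\tag{10}$$

*Proof.* *Step 1: a smooth measure with small atoms.* Let
$$Y=\{y:\alpha/4\le\nu_y\{g'>0\}\le1-\alpha/4\}.$$
This set depends only on $\theta'$, and all its points are central.

Put $N=\lfloor(T_*-1)2^{-\varepsilon n}\rfloor$. By Lemma B.1, at least $N$ inputs have $g\ge\gamma\sqrt n$ and at least $N$ have $g\le-\gamma\sqrt n$. By (2), the set $\{y:\nu_y\{g'>0\}\ge1/2\}$ and its complement both have size at least $N$.

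A set containing at most half the cube has at least as many boundary edges as points. So at least $N/n$ points of our set have a neighbour outside it. These points lie in $Y$, because $\nu_y\ge(\alpha/2)\nu_{y'}$ for neighbours $y,y'$.

Let $\mu=|Y|^{-1}\sum_{y\in Y}\nu_y$. Its atoms are at most $1/|Y|$, since $\sum_y\nu_y(x)=1$. Put
$$\delta=2^{\varepsilon n}/|Y|\le2^{3\varepsilon n}/T_*.$$
Both $\mu$ and $\delta$ depend only on $\theta'$, and we need only consider $\theta'$ for which $\delta\le\eta/2$.

*Step 2: averages over different windows agree.* Suppose $L\ge1$. Fix $j$ in hidden layer $l$, and write $u=u^{l-1}$ and $\Delta=\Delta_j$. Define
$$J_+=[\eta/2,\eta],\quad J_-=-J_+,\quad I_+=(0,\delta],\quad I_-=[-\delta,0],\quad J_0=I_0=[-\eta,\eta],$$
$$\mathcal A_{J,I}\phi=\frac1{|J||I|}\sum_x\mu(x)\phi(x)\mathbf 1\big(z_j(x)\in J,\ g(x)\in I\big).$$

Let $|\phi|\le\mathrm{poly}$ depend only on the hidden parameters other than $\theta_j$. Put $\Lambda=n^3/s$. Except with negligible probability, all nine averages satisfy
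$$\mathcal A_{J,I}\phi=\mathbb E_\mu\big[\phi\,V_\Lambda(z_j)V_\Lambda(\tilde g)\big]+O(\mathrm{poly}\cdot\eta).\tag{11}$$

Indeed, Lemma D.1 in the block $\zeta_j$ first gives $\mu\{z_j\in J\}/|J|\le\mathrm{poly}$. The same lemma in $\zeta_o$ then replaces the output window by $V_\Lambda(g)$. On $z_j\in J$, this differs from $V_\Lambda(\tilde g)$ by at most $\mathrm{poly}\cdot\eta$. Since $\phi V_\Lambda(\tilde g)$ does not depend on $\zeta_j$, a final application in $\zeta_j$ gives (11).

Applying (11) to each coefficient extends it to polynomials of bounded degree in $(\theta_j,\theta_o)$ with coefficients of this kind. We use only polynomially many such coefficients.

*Step 3: a matrix of nearly full rank.* Let $\chi(x)$ indicate that every hidden neuron $k\ne j$ has $|\tilde z_k(x)|\ge\sqrt\eta$. By (6) and (11), $\mathcal A_{J_0,I_0}(1-\chi)\le\mathrm{poly}\cdot\sqrt\eta$.

Call $j$ *useful* if (7) holds for at least half of the $y\in Y$. All but a fraction $4\varepsilon$ of each layer is useful. For useful $j$,
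$$\mathcal A_{J_0,I_0}\big(\chi\,\mathbf 1(|\Delta|\ge n^{-B})\big)\ge n^{-3}/10.$$

Put $Q_j=\mathcal A_{J_0,I_0}(\chi\Delta^2uu^\top)$. For every projection $\Pi$ of rank at least $\varepsilon n_{l-1}$, Lemma C.1 gives
$$\operatorname{tr}(\Pi Q_j)\ge cn^{-2B}\big(n^{-3}/10-\eta^{-2}e^{-cn}\big)\ge1/\mathrm{poly}.$$
Thus all but at most $\varepsilon n_{l-1}$ eigenvalues of $Q_j$ are at least $1/\mathrm{poly}$. Let $\Pi_j$ project onto their eigenspaces.

*Step 4: using the labels.* Suppose $|v|\le\eta^2$ and $f_{\theta+v}=f_\theta$. If $\chi(x)=1$ and $z_j(x)\in J_\pm$, no neuron switches between $\theta$ and $\theta+v$. The neurons other than $j$ have the same pattern as in the silenced network. Taylor's theorem gives
$$g_{\theta+v}(x)=g_\theta(x)+\ell_\pm(x)+O(\mathrm{poly}\cdot\eta|v|),$$
where
$$\ell_-=\langle\nabla_\theta\tilde g,v\rangle,\qquad\ell_+=\ell_-+\Delta\langle\nabla_\theta z_j,v\rangle.$$
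The coefficients of $v$ in $\chi\ell_\pm$ and $\chi\Delta u\,\ell_\pm$ are covered by Step 2. So (11) applies to these functions for all $v$ at once, with error $\mathrm{poly}\cdot\eta|v|$.

Write $\kappa=\delta+\eta|v|$. Since the labels are unchanged, at these inputs $\ell_\pm\ge-\mathrm{poly}\cdot\kappa$ when $g\in I_+$, and $\ell_\pm\le\mathrm{poly}\cdot\kappa$ when $g\in I_-$. The averages over $I_+$ and $I_-$ agree by (11), and their total masses are at most poly. Consequently
$$\mathcal A_{J_\pm,I_+}(\chi|\ell_\pm|)\le\mathrm{poly}\cdot\kappa.$$

It follows that $|\mathcal A_{J_\pm,I_+}(\chi\Delta u\,\ell_\pm)|\le\mathrm{poly}\cdot\kappa$. Use (11) to move both averages to $J_0\times I_0$, and subtract. The terms involving $\nabla_\theta\tilde g$ cancel, leaving
$$|Q_jv_j+R_jv_{<l}|\le\mathrm{poly}\cdot\kappa.\tag{12}$$
Here $v_{<l}$ consists of the coordinates in layers below $l$, and $R_j$ is a matrix of norm at most poly that does not depend on $v$.

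*Step 5: the subspace.* Define $\mathcal N$ by the equations $\Pi_j(Q_jv_j+R_jv_{<l})=0$ for all useful $j$. This system is triangular across layers. The output neuron has $o(W)$ parameters, so
$$\dim\mathcal N\le4\varepsilon W+\varepsilon W+o(W)\le6\varepsilon W.$$
Correct $v$ one layer at a time, starting with the first. Since $L$ is fixed, (12) gives $\operatorname{dist}(v,\mathcal N)\le\mathrm{poly}\cdot\kappa$. This implies (10).

For $L=0$, omit the window in $z_j$, and take $\chi=\Delta=1$ and $\ell=\langle u^0,v\rangle$. Lemma D.1 equates the averages over $I_+,I_-,I_0$. The argument of Step 4, without the subtraction, gives $|Qv|\le\mathrm{poly}\cdot\kappa$ for $Q=\mathcal A_{I_0}(u^0(u^0)^\top)$. Lemmas C.1 and D.2 bound its small eigenvalues as in Step 3. Take $\mathcal N$ to be the span of their eigenspaces. ∎

### E.3 From local constraints to probability

*Proof of Theorem 4.1.* Fix $f$ with $T_*\ge2^{5\varepsilon n}$. Let $\Omega_f$ consist of the parameters that produce $f$, satisfy $|\theta|^2\le CW$, and admit a subspace as in Lemma E.2. Put $R_0=2^{4\varepsilon n}/T_*$.

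We can cover $\Omega_f$ by $(\mathrm{poly}/\eta^2)^W=2^{o(nW)}$ balls of radius $\eta^2$ with centres in $\Omega_f$.

Consider any ball centred in $\Omega_f$ with radius $R\in[R_0,\eta^2]$. By (10), its intersection with $\Omega_f$ lies within $R/10$ of an affine subspace of dimension at most $6\varepsilon W$. Take an $R/10$-net of the corresponding ball in that subspace, and move the centres back to $\Omega_f$. This covers the intersection by at most $21^{6\varepsilon W}$ balls of radius $R/2$.

After at most $n$ such steps the radius is below $R_0$. A ball of radius $R_0$ has Gaussian measure at most $R_0^W$. Hence
$$\Pr(\Omega_f)\le2^{o(nW)}\,21^{6\varepsilon nW}R_0^W\le T_*^{-W}2^{32\varepsilon nW}.$$

Now suppose $P(f)>T_*^{-W}2^{33\varepsilon nW}$. This forces $T_*\ge2^{5\varepsilon n}$, and gives $\Pr(\Omega_f)\le2^{-\varepsilon nW}P(f)$. Summing over all such $f$, and using Lemmas A.1 and E.2, shows that they have total probability $O(e^{-Mn})$.

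By Kraft's inequality, the functions with $P(f)<2^{-K(f)-\varepsilon nW}$ have total probability at most $2^{-\varepsilon nW}$. Combining these two facts with Lemma E.1, with probability $1-O(e^{-Mn})$ we have
$$W\log T_*-33\varepsilon nW\ \le\ \log\frac1{P(f)}\ \le\ K(f)+\varepsilon nW\ \le\ W\log T_*+4\varepsilon nW.$$
Since $\varepsilon$ and $M$ were arbitrary, the theorem follows. ∎
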